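# Which Functional Regression Models Can Be Imputed with Gaussian Mixtures?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple imputation of sparsely observed curves needs a model for the curve given the outcome that is compatible with the regression to be fit afterwards. A Gaussian process can provide one when the link is canonical. We ask which further regressions become available under an arbitrary mixture of Gaussian processes with a common covariance. For binary outcomes we give a necessary and sufficient condition on the link, in terms of the modulus of its odds function in the complex plane. The probit link satisfies it, while the complementary log-log, Cauchit and Student $t$ links do not. For continuous outcomes mixing gains nothing, and Poisson, negative binomial and gamma regression are impossible under every link. Finally, for Matérn and similar covariances, a continuously additive model is compatible only if it is quadratic. This last restriction fails for additive models in finitely many values of the curve.

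## 1 Introduction

In many applications of functional data analysis, each curve is seen at only a few noisy time points and must be reconstructed before a regression can be fit. Petrovich, Reimherr and Daymont (2018) treat this as a missing data problem. Their method, MISFIT, draws each curve from a Gaussian process conditioned on the measurements and the outcome. They justify the draws through *compatibility*: under a Cameron–Martin condition, their Gaussian model for $X\mid Y$ implies a generalized linear model (GLM) for $Y\mid X$.

That GLM always has the canonical link, and they leave compatible imputation for other links and for additive models open. An obvious remedy is to use a mixture of Gaussian processes. One draws a latent variable first, after which the Gaussian formulas apply unchanged. The mixing distribution is arbitrary, so one might expect it to accommodate any smooth regression.

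We determine how far this remedy goes. For binary outcomes it reaches a large class of links, which we characterize exactly. For continuous outcomes and for the usual unbounded count families it reaches nothing new. For continuously additive models it reaches only the quadratic ones. The answers are governed by the zeros and poles of the odds at complex values of the predictor.

### 1.1 Three Binary Links

Let $X=\mu+S\Delta+b$, where $\mu$ and $\Delta$ are fixed curves and $b$ is a Gaussian process independent of $(S,Y)$. Taking $S=Y$ gives the MISFIT model and a logistic regression. Taking $S$ normal and $Y=1\{S>0\}$ gives a probit regression.

For a rare disease one might prefer the complementary log-log link, and look for a skewed law of $S$ that produces it. No such law exists, even if $S\Delta$ is replaced by an arbitrary random curve.

### 1.2 Previous Work

The passage from Gaussian classes to logistic regression is classical (Efron, 1975). Kay and Little (1987) derive the regressions implied by other class distributions. The functional versions in Petrovich et al. (2018) are the closest results to ours. These works start from a given model for $X\mid Y$, whereas we start from the regression and ask whether any mixture produces it.

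Lee and Kim (2022) impute with Gaussian mixtures, and Rao and Reimherr (2021) use random forests for nonlinear functional models. Bartlett et al. (2015) enforce compatibility by rejection sampling from distributions that are generally not Gaussian. Reyero Lobo et al. (2024) and Muller, Scornet and Josse (2025) study whether logistic and probit models remain correct when covariates are missing.

Analytic restrictions on a single Gaussian convolution are well known; see Linnik and Ostrovskii (1977), and Datta and Polson (2025) for a recent statistical use. Our necessary conditions for links use the same classical tools. Sufficiency is harder, because a regression specifies only the ratio of two convolutions and both must be constructed.

The polynomial model for this problem is the theorem of Poincaré (1883) that a polynomial positive on $(0,\infty)$ is a ratio of polynomials with nonnegative coefficients. Kamynin and Ostrovskii (1982) describe the zero sets of entire characteristic functions, without the growth constraint needed here. Bergweiler and Eremenko (2015) characterize limiting zero distributions of polynomials with positive coefficients by a subharmonic inequality resembling ours. Criteria of this kind also occur in multiplier problems (Koosis, 1992).

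We borrow two devices. The telescoping product in Lemma 2 is familiar from work on catalysis (Duan et al., 2005). The combination of Bergman kernels with convex duality in Lemma 1 is in the spirit of Nazarov (2012).

### 1.3 Organization

Section 2 states the results for categorical outcomes, other exponential families and additive models, and explains how to impute. Section 3 applies them to common links, and Section 4 concludes. Proofs are in the Supplementary Material.

## 2 Methods

### 2.1 Setup and Notation

A *Gaussian mixture imputation model* is a joint law for a curve $X\in L^2[0,1]$ and an outcome $Y$ such that
$$X=U+b,\qquad b\sim\mathcal N(0,C)\ \text{ independent of }(U,Y).\tag{1}$$
The joint law of $Y$ and the random curve $U$ is unrestricted.

Write $\eta_X=\alpha+\langle\beta,X\rangle$ and $\sigma^2=\langle\beta,C\beta\rangle$. A GLM, meaning a family together with a link, is *compatible* if it holds in some model (1) with $\sigma^2>0$. When $C$ has full rank, this last requirement only says that $\beta\ne0$. The index $\eta_X$ then has a positive density, so the inverse link must be defined on all of $\mathbb R$.

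Our necessary conditions for GLMs use only that $\eta_X$ contains an independent Gaussian summand. They therefore also cover mixtures with unequal covariances, provided the variances in the direction $\beta$ are bounded away from zero.

Complex numbers are written $z=\eta+i\tau$, and $M$ denotes a constant that may change from line to line. An entire function $g$ has *Gaussian growth* if $|g(z)|\le Me^{M|z|^2}$. Let $\mathcal L$ be the class of Laplace transforms
$$L(z)=\int e^{sz}\,\nu(ds),$$
where $\nu$ is a nonzero positive measure with $\int e^{\epsilon s^2}\nu(ds)<\infty$ for some $\epsilon>0$.

### 2.2 Categorical Outcomes

Let $Y\in\{0,1\}$ and $P(Y=1\mid X)=F(\eta_X)$, where $F:\mathbb R\to(0,1)$ is continuous. Let $R=F/(1-F)$ be the odds.

**Theorem 1.** *The following are equivalent.*

1. *The model is compatible.*
2. *$R=L_1/L_0$ for some $L_0,L_1\in\mathcal L$.*
3. *$R$ is a ratio of two entire functions $g$ that are positive on $\mathbb R$ and satisfy, for some $M$,*
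$$|g(\eta+i\tau)|\le Mg(\eta),\qquad g(\eta)\le Me^{M\eta^2}.\tag{2}$$
4. *$R$ extends meromorphically to $\mathbb C$, and there are a subharmonic function $V\not\equiv-\infty$ and a constant $M$ such that, away from the zeros and poles of $R$,*
$$V(\eta+i\tau)+\left|\log\frac{|R(\eta+i\tau)|}{R(\eta)}\right|\le V(\eta)+M,\qquad V(\eta)\le M(1+\eta^2).\tag{3}$$

The equivalence of the first two statements is Bayes' rule. The content lies in the other two. Statement 3 replaces positivity of the unknown mixing measures by an inequality between absolute values. Statement 4 removes the unknown entire functions as well, leaving linear inequalities for $V$ that involve only $|R|$.

When the zeros and poles keep away from the real axis, the criterion reduces to a growth condition.

**Corollary 1.** *The odds of a compatible link is a ratio of entire functions of Gaussian growth. The converse holds if this ratio has no zeros or poles in some sector $|\tau|\le\epsilon|\eta|$.*

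The converse is false without a restriction on the zeros and poles, even for increasing $F$. An example is given in Section C.

### 2.3 Count and Continuous Outcomes

Writing $Y$ for the sufficient statistic, suppose that
$$P(Y\in dy\mid X)=\exp\{y\,\theta(\eta_X)-A(\theta(\eta_X))\}\,h(dy).\tag{4}$$
Here $h$ is not a point mass, and $\theta$ is continuous and strictly increasing. Up to rescaling the coefficients, the link is canonical exactly when $\theta$ is affine. A *lattice* is a set $y_0+d\mathbb Z$.

**Theorem 2.**

1. *If model (4) is compatible, then*
$$\int e^{\epsilon y^2}h(dy)<\infty\quad\text{for some }\epsilon>0.\tag{5}$$
2. *Suppose $h$ is not concentrated on a lattice, or its support is unbounded in both directions. Then (4) is compatible if and only if (5) holds and $\theta$ is affine. In that case $X\mid Y$ can be taken Gaussian.*
3. *Suppose $h$ is concentrated on finitely many points of a lattice, with maximal span $d$. Then (4) is compatible if and only if $R=e^{d\theta}$ satisfies the conditions of Theorem 1.*

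The Poisson, negative binomial, gamma and inverse Gaussian families all violate (5). They are incompatible under every link, including the canonical one.

This may seem to conflict with Theorem 2 of Petrovich et al. (2018). The marginal density of $Y$ is printed there with the factor $\exp\{-\frac12T(y)^2\|C_X^{-1/2}\Delta\|^2\}$. Their proof shows that the opposite sign is needed to recover the base measure $h$, and integrability then requires (5).

### 2.4 Additive Models

The continuously additive model of Müller, Wu and Yao (2013) and McLean et al. (2014) replaces the linear index by
$$\Psi(X)=\int_0^1G(X(t),t)\,dt,$$
with $G$ continuous on $\mathbb R\times[0,1]$.

**Assumption 1.** *In (1), $U$ and $b$ have continuous paths, and the Cameron–Martin space of $b$ contains $C_c^\infty(0,1)$.*

The second condition holds for Brownian motion and for every Matérn covariance.

**Theorem 3.** *Under Assumption 1, suppose that $Y\mid X$ follows (4) with $\Psi(X)$ in place of $\theta(\eta_X)$. Then*
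$$G(u,t)=\gamma_0(t)+\gamma_1(t)u+\gamma_2(t)u^2$$
*for continuous $\gamma_0,\gamma_1,\gamma_2$. Conversely, for binary $Y$, every such $G$ occurs once $C$ is replaced by a small enough multiple of itself.*

The restriction comes from the continuum. The log-odds $\sum_{j=1}^m\log\cosh X(t_j)$ is compatible for every $m$: take $X\mid Y=0$ Gaussian and $X\mid Y=1$ a suitable mixture of $2^m$ of its shifts. The log-odds $\int\log\cosh X(t)\,dt$ is not compatible, and neither is any nonzero multiple of it.

The proof counts zeros. Along a complex line of curves, the odds has $O(\rho^2)$ zeros and poles within distance $\rho$. Among sufficiently many disjoint time intervals, one must therefore have no influence on any of them. This forces the high derivatives of $G$ to vanish.

### 2.5 Computation

Whenever Theorem 1 or 2 gives compatibility, one scalar latent variable is enough. Suppose the desired law of $Y\mid X$ is proportional to $L_y(\eta_X)h(dy)$, where $L_y$ is the Laplace transform of $\nu_y$. For binary outcomes $h$ is counting measure.

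Choose $\mu$ with $\alpha+\langle\beta,\mu\rangle=0$, put $\Delta=C\beta$, and let
$$P(Y\in dy,\,S\in ds)\propto e^{\sigma^2s^2/2}\nu_y(ds)h(dy),\qquad X=\mu+S\Delta+b.\tag{6}$$
We scale $C$ so that this measure is finite. By the Cameron–Martin formula, $X\mid S=s$ has density $\exp\{s\eta_X-\sigma^2s^2/2\}$ with respect to $\mathcal N(\mu,C)$. Bayes' rule then gives $P(Y\in dy\mid X)\propto L_y(\eta_X)h(dy)$.

Now let $\mathbf x$ hold a subject's measurements, with independent $\mathcal N(0,\sigma_\delta^2)$ errors. Let $\boldsymbol\mu$, $\boldsymbol\Delta$ and $\mathbf C$ be the values of $\mu$, $\Delta$ and $C$ at the visit times, and put $\Sigma=\mathbf C+\sigma_\delta^2I$. To impute, draw $S$ from the law proportional to
$$\exp\left\{s\,\boldsymbol\Delta^\top\Sigma^{-1}(\mathbf x-\boldsymbol\mu)+\tfrac12s^2\big(\sigma^2-\boldsymbol\Delta^\top\Sigma^{-1}\boldsymbol\Delta\big)\right\}\nu_Y(ds).$$
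Then draw the curve from $\mathcal N(\mu+S\Delta,C)$ conditioned on $\mathbf x$.

## 3 Application to Common Links

| Link | $F(\eta)$ | Compatible |
|---|---|---|
| Logit | $e^\eta/(1+e^\eta)$ | yes |
| Probit | $\Phi(\eta)$ | yes |
| Polynomial times normal | $\int_{-\infty}^\eta p(u)e^{-u^2/2}du$, with $p\ge0$ a normalized polynomial | yes |
| Aranda-Ordaz | $1-(1+\lambda e^\eta)^{-1/\lambda}$, $\lambda>0$ | exactly when $1/\lambda$ is an integer |
| Complementary log-log | $1-\exp(-e^\eta)$ | no |
| Student $t$, including Cauchit | $t_k$ distribution function | no |

For the probit link, take $\nu_1$ and $\nu_0$ to be the restrictions of $e^{-s^2/2}ds$ to the positive and negative half-lines.

In the third row $F$ is entire of Gaussian growth. In the sector $|\tau|\le|\eta|/2$, integration by parts gives $F(z)\sim-p(z)e^{-z^2/2}/z$ as $\eta\to-\infty$, and $1-F(z)\sim p(z)e^{-z^2/2}/z$ as $\eta\to\infty$. So $F$ takes the values 0 and 1 only finitely often in the sector, and never on $\mathbb R$. Corollary 1 applies in a narrower sector.

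The Aranda-Ordaz odds is $(1+\lambda e^z)^{1/\lambda}-1$. It belongs to $\mathcal L$ when $1/\lambda$ is an integer, and has branch points otherwise.

For the complementary log-log link, $1+R=\exp(e^z)$ has no zeros or poles. If it were a ratio of functions of Gaussian growth, its logarithm would be a polynomial.

For the $t_k$ link, $F'\propto(1+z^2/k)^{-(k+1)/2}$. If $F$ were meromorphic, $F'$ would be rational with zero residues. Its integral over $\mathbb R$ would then be zero.

These conclusions also apply to mean imputation. Fix the visit times, and suppose the measurement errors are Gaussian and independent of $(X,Y)$. Any affine reconstruction of the curve from the measurements, such as PACE (Yao, Müller and Wang, 2005), has the form (1). Hence no Poisson, gamma, Cauchit or complementary log-log regression with a nonconstant index can hold exactly for the reconstructed curve, whatever the true law of $(X,Y)$.

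## 4 Conclusions

Gaussian mixtures extend compatible imputation to many noncanonical binary links, at the cost of one scalar draw per curve. They do not extend it to new continuous families, to the usual unbounded count families, or to continuously additive models beyond the quadratic ones. Exact compatibility in those cases requires giving up the independent Gaussian component in (1).

Three matters are not settled here. Theorem 2 does not classify the links for infinite lattice families that are bounded on one side and satisfy (5). Theorem 3 does not cover covariances with analytic paths. Finally, our results concern exact compatibility, and do not measure the bias from using a nearby compatible model.

---

# Supplementary Material

## A Some Technical Notes on Laplace Transforms

We collect the standard facts used below. In Sections A and B, $\lesssim$ and $\asymp$ hide constants that do not depend on $\eta$, $\tau$ or $s$.

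**(A1) The class $\mathcal L$.** It is closed under sums, products and positive multiples. Each $L\in\mathcal L$ is entire, $\log L$ is convex on $\mathbb R$, and $|L(z)|\le L(\eta)$. By Chernoff's bound, the tail condition on $\nu$ is equivalent to $L(\eta)\le Me^{M\eta^2}$.

**(A2) Jensen and Hadamard.** Let $g$ be entire with $|g(z)|\le Me^{M|z|^2}$ and $|g(0)|\ge1/M$. For $\rho\ge1$ it has at most $M'\rho^2$ zeros in $|z|\le\rho$, where $M'$ depends only on $M$. If $Q$ is a nonzero ratio of functions of Gaussian growth, with order $m_a\in\mathbb Z$ at $a$, then
$$(\log Q)^{(j)}(z)=-(j-1)!\sum_am_a(a-z)^{-j},\qquad j\ge3.$$
In particular, if $Q$ has no zeros or poles, $\log Q$ is a polynomial of degree at most two.

**(A3) Three lines.** If $V\not\equiv-\infty$ is subharmonic on $\mathbb C$ and bounded above on vertical strips, then $\sup_\tau V(\eta+i\tau)$ is finite and convex in $\eta$.

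**(A4) Log-concave densities.** Log-concavity is preserved by convolution and exponential tilting. A log-concave probability density with standard deviation $\varsigma$ is at most $1/\varsigma$ everywhere, and at least $1/(8\varsigma)$ at its mean (Lovász and Vempala, 2007, Lemma 5.5).

**(A5) Extension from a point.** Let $V$ be subharmonic on $\mathbb C$, with $V(\eta)>-\infty$, and let $\ell>0$. There is an entire $f$ with $f(\eta)=1$ and
$$\int_{\mathbb C}\frac{|f|^2e^{-2V}}{(1+\ell^2|z-\eta|^2)^2}\le M_0\,\ell^{-2}e^{-2V(\eta)},$$
where $M_0$ is absolute and the integral is with respect to area. This is Theorem 1 of Ohsawa and Takegoshi (1987) on $\mathbb C$, after translation and scaling.

**(A6) Convex conjugates.** Let $K$ be convex, with $K(\eta)\le M(1+\eta^2)$ and $K(\eta)/|\eta|\to\infty$. Its conjugate $K^*$ is finite and grows at least quadratically. For fixed $\eta$ put
$$\phi(s)=K^*(s)-s\eta+K(\eta),\qquad J=\{\phi\le1\},\qquad\ell=\ell(\eta)=|J|.$$
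The convex function $\phi$ has minimum zero, say at $s_0$. By convexity,
$$\phi(s)\ge|s-s_0|/\ell-1,\qquad\text{so}\qquad\int e^{-\phi}\asymp\int e^{-2\phi}\asymp\ell.\tag{7}$$
Since $K(\eta')-K(\eta)=\sup_s\{s(\eta'-\eta)-\phi(s)\}$, we also have
$$K(\eta')-K(\eta)\ge s(\eta'-\eta)-1\qquad(s\in J,\ \eta'\in\mathbb R),\tag{8}$$
$$K(\eta')-K(\eta)\le s_0(\eta'-\eta)+1\qquad(|\eta'-\eta|\le1/\ell).\tag{9}$$

## B Proof of Theorem 1

Under (1), $\eta_X$ is the sum of $Z=\alpha+\langle\beta,U\rangle$ and a $\mathcal N(0,\sigma^2)$ variable independent of $(Z,Y)$. Its density given $Y=y$ is
$$f_y(\eta)=\frac{e^{-\eta^2/(2\sigma^2)}}{\sqrt{2\pi\sigma^2}}L_y(\eta),\qquad L_y(\eta)=E\big[e^{\eta Z/\sigma^2-Z^2/(2\sigma^2)}\mid Y=y\big].\tag{10}$$
Since $L_y(\eta)\le e^{\eta^2/(2\sigma^2)}$, we have $L_y\in\mathcal L$. By Bayes' rule and continuity, $R$ is a positive multiple of $L_1/L_0$. Thus 1 implies 2, and construction (6) gives the converse.

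Given 2, take $V=\log|L_0L_1|$. The numbers $a_y=\log L_y(\eta)-\log|L_y(z)|$ are nonnegative, so $|a_1-a_0|\le a_0+a_1=V(\eta)-V(z)$. This gives 4. Lemma 1 shows that 4 implies 3, and Lemma 2 shows that 3 implies 2. ∎

**Lemma 1.** *Statement 4 of Theorem 1 implies statement 3.*

*Proof.* Let $\psi=\log R$ on $\mathbb R$ and $K(\eta)=\sup_\tau V(\eta+i\tau)$. We regard both as functions on $\mathbb C$ through the real part.

The bound $V(z)\le V(\eta)+M$ holds off a discrete set. It therefore holds everywhere, by the sub-mean-value property and upper semicontinuity. By (A3), $K$ is convex, and
$$V(\eta)\le K(\eta)\le V(\eta)+M.$$
Adding $\eta^2$ to $V$ preserves (3), with a larger $M$. So we may assume that (A6) applies to $K$.

By (3), $V-\log|R|\le K-\psi+M$. Hence $V-\log|R|$ extends subharmonically across the zeros and poles of $R$. Its supremum $K_-$ over vertical lines is convex and differs from $K-\psi$ by at most $M$. In particular $\psi(\eta)\lesssim1+\eta^2$. Combining (9) with a supporting line of $K_-$ at $\eta$ gives a number $s_1$ such that
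$$\psi(\eta')-\psi(\eta)\le s_1(\eta'-\eta)+2M+1\qquad(|\eta'-\eta|\le1/\ell).\tag{11}$$

Let $\mathcal A$ be the space of entire functions with
$$\|f\|^2=\int_{\mathbb C}|f|^2e^{-2V-2K}<\infty.$$
We estimate its point evaluations from above and below.

*Upper bounds.* We have $V\le K$ and $V+\log|R|\le K+\psi+M$. Therefore
$$\int|f|^2e^{-4K}\le\|f\|^2,\qquad\int|Rf|^2e^{-4K-2\psi}\le e^{2M}\|f\|^2.$$
The meromorphic function $Rf$ is locally square integrable, so it is entire. The mean value inequality on unit discs gives
$$|f(z)|+|(Rf)(z)|\le Me^{M\eta^2}\|f\|.\tag{12}$$
In particular $\mathcal A$ is a Hilbert space.

Next apply the mean value inequality on the disc $|w-z|\le1/\ell$ to $f(w)e^{-2s_0(w-z)}$ and to $(Rf)(w)e^{-(2s_0+s_1)(w-z)}$. By (9) and (11),
$$|f(z)|\lesssim\ell e^{2K(\eta)}\|f\|,\qquad|(Rf)(z)|\lesssim R(\eta)\,\ell e^{2K(\eta)}\|f\|.\tag{13}$$

*Lower bound on the real axis.* Fix $\eta$ and set
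$$k(w)=\left(\frac1\ell\int_Je^{s(w-\eta)/2}\,ds\right)^2,$$
so that $k(\eta)=1$. We can bound the integral directly, or evaluate it and bound the two endpoint terms. With (8), these give
$$|k(w)|\le e^{K(\operatorname{Re}w)-K(\eta)+1}\min\left\{1,\frac4{\ell|w-\eta|}\right\}^2.$$
Multiplying $k$ by the function in (A5) yields $f\in\mathcal A$ with
$$f(\eta)=1,\qquad\|f\|^2\lesssim\ell^{-2}e^{-2K(\eta)-2V(\eta)}\lesssim\ell^{-2}e^{-4K(\eta)}.\tag{14}$$

*The two entire functions.* For an orthonormal basis $(f_j)$ of $\mathcal A$, define
$$g_0(z)=\sum_jf_j(z)\overline{f_j(\bar z)},\qquad g_1(z)=\sum_j(Rf_j)(z)\overline{f_j(\bar z)}.$$
The sums $\sum_j|f_j(z)|^2$ and $\sum_j|(Rf_j)(z)|^2$ are the squared norms of the corresponding evaluation functionals. By (12) and Cauchy–Schwarz, both series converge with locally bounded partial sums. Thus $g_0$ and $g_1=Rg_0$ are entire and bounded by $Me^{M\eta^2}$.

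By (14), $g_0(\eta)\gtrsim\ell^2e^{4K(\eta)}>0$. By (13), it follows that $|g_0(z)|\lesssim g_0(\eta)$ and $|g_1(z)|\lesssim R(\eta)g_0(\eta)=g_1(\eta)$. ∎

**Lemma 2.** *An entire function $g$ that is positive on $\mathbb R$ and satisfies (2) is a ratio of two members of $\mathcal L$.*

*Proof.* We first multiply $g$ by a member of $\mathcal L$ so that its inverse transform is dominated by a log-concave function. A second multiplier then makes the inverse transform nonnegative.

*Domination.* Put $K(\eta)=\eta^2/2+\log\sup_\tau|g(\eta+i\tau)|$. By (A3) and (2), it satisfies the assumptions of (A6). Define
$$P_1(z)=\int e^{sz-K^*(s)}ds,\qquad P_2(z)=\int e^{2sz-2K^*(s)}ds,\qquad P=P_1P_2.$$
All three lie in $\mathcal L$ and are transforms of positive log-concave functions. Let $p$ be the function with transform $P$. Let $m(\eta)$ and $\varsigma(\eta)$ be the mean and standard deviation of the density $e^{s\eta}p(s)/P(\eta)$. Since $p>0$, the function $m$ maps $\mathbb R$ onto $\mathbb R$.

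By (7), $P_1(\eta)\asymp e^{K(\eta)}\ell$ and $P_2(\eta)\asymp e^{2K(\eta)}\ell$. The two corresponding tilted densities have suprema of order $1/\ell$, so by (A4) their standard deviations are of order $\ell$. Hence
$$P(\eta)\asymp e^{3K(\eta)}\ell^2,\qquad\varsigma(\eta)\asymp\ell.$$

Let $Q(z)=g(z)e^{z^2/2}P_1(z)^2$. By (2), $Q(\eta)\asymp P(\eta)$. By Plancherel's theorem,
$$\int|Q(\eta+i\tau)|\,d\tau\le2\pi e^{3K(\eta)}\int e^{-2\phi}\lesssim P(\eta)/\varsigma(\eta).$$
The function $Q$ is real on $\mathbb R$ and has Gaussian decay in every vertical strip. So
$$q(s)=\frac1{2\pi}\int e^{-s(\eta+i\tau)}Q(\eta+i\tau)\,d\tau$$
is real, does not depend on $\eta$, and has Laplace transform $Q$. Choosing $\eta$ with $m(\eta)=s$ and using (A4), we get
$$|q(s)|\lesssim e^{-s\eta}P(\eta)/\varsigma(\eta)\le8p(s).$$
After multiplying $Q$ by a small constant, we have $|q|\le p$, and $Q\ge cP$ on $\mathbb R$ for some $c\in(0,1)$.

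*Positivity.* Put $p_-=p-q$ and $P_-=P-Q$. Then $0\le p_-\le2p$, and $P_-\le(1-c)P$ on $\mathbb R$. Given $n$ and $s$, choose $\eta$ with $nm(\eta)=s$. Applying (A4) to the $n$-fold convolution of the tilted density gives
$$e^{s\eta}p^{*n}(s)\ge\frac{P(\eta)^n}{8\sqrt n\,\varsigma(\eta)}.$$
Bounding one factor of a convolution by its supremum and the others by their integrals gives
$$e^{s\eta}p_-^{*n}(s)\le\frac{2P(\eta)}{\varsigma(\eta)}P_-(\eta)^{n-1}\le\frac{2(1-c)^{n-1}P(\eta)^n}{\varsigma(\eta)}.$$

Fix $n$ with $16\sqrt n(1-c)^{n-1}<1$. Then $p^{*n}>p_-^{*n}$ everywhere, so $P^n-P_-^n\in\mathcal L$. Finally,
$$P^n-P_-^n=Q\sum_{k=0}^{n-1}P^kP_-^{n-1-k}.$$
The right side is $g$ times a member of $\mathcal L$. ∎

## C Proof of Corollary 1

Necessity follows from statement 2 of Theorem 1. For sufficiency we construct $V$.

Let $a$ range over the zeros and poles of $R$, with orders $m_a$. By (A2), and because $R(0)$ is finite and positive, $\sum_{|a|\le\rho}|m_a|\le M\rho^2$ for all $\rho>0$. Shrinking $\epsilon\le1/4$, we may assume $|\operatorname{Im}a|\ge4\epsilon|a|$.

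Let $D_a$ be the disc about $a$ of radius $r_a=\epsilon|a|$. These discs avoid the sector $|\tau|\le2\epsilon|z|$. Put
$$v_a(z)=\log\frac{|z-a|}{r_a}+\frac12\left(1-\frac{|z-a|^2}{r_a^2}\right)\quad\text{on }D_a,$$
and $v_a=0$ elsewhere. Then $v_a\le0$, and its Laplacian is $2\pi\delta_a-2r_a^{-2}1_{D_a}$.

If $z\in D_a$, then $|a|$ is comparable to $|z|$. The zero count therefore shows that $\sum_a|m_a|r_a^{-2}1_{D_a}$ is bounded, say by $M_1$. With $v=\sum_a|m_a|v_a$, the function $v+M_1\eta^2$ is subharmonic.

The function $w=\log|R|-\sum_am_av_a$ has bounded Laplacian. The average of $|w|$ over $|z|\le\rho$ is $O(\rho^2)$ for $\rho\geq1$, by Jensen's formula and $\int|v_a|=O(r_a^2)$. A function with bounded Laplacian differs from its average over a disc of radius $\rho$ by $O(\rho^2)$ at the center. Hence $|w(z)|\le M(1+|z|^2)$.

In the sector $|\tau|<2\epsilon|z|$, $w=\log|R|$ is harmonic and even in $\tau$. Interior estimates bound its second derivatives on the set where $|\tau|\le\epsilon|\eta|$ and $|\eta|\ge1$. Outside that set, $|z|^2\le M(1+\tau^2)$. In both cases,
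$$|w(z)-w(\eta)|\le M_2(1+\tau^2).$$
It follows that
$$\big|\log|R(z)|-\log R(\eta)\big|\le-v(z)+M_2(1+\tau^2).$$
Since $v=0$ on $\mathbb R$, the function $V=v+M_1\eta^2+M_2(\eta^2-\tau^2)$ satisfies (3). ∎

*Growth alone is not sufficient.* For $L\in\mathcal L$, the convex function $\log L$ has slope $O(1+|\eta|)$. So $|L|\le ML(\eta)$ on the disc of radius $1/(1+|\eta|)$ about $\eta$. By the Schwarz lemma, $L$ has no zero within distance $c/(1+|\eta|)$ of $\eta$, for some $c>0$. Now let
$$R(z)=e^z\Big(1+\sum_{n\ge1}\frac{\epsilon_n}{(z-2^n)^2+16^{-n}}\Big).$$
For sufficiently small $\epsilon_n>0$, this is increasing on $\mathbb R$ and is a ratio of functions of Gaussian growth. Its poles $2^n\pm i4^{-n}$ cannot all be zeros of one $L_0\in\mathcal L$, so the link is incompatible.

## D Proof of Theorem 2

Assume compatibility, and let $f$ be the density of $\eta_X$, which is bounded. Compare (4) with (10). For all $y$ in a set $\mathcal S$ of full $h$-measure, there is $c_y>0$ with
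$$f_y(\eta)=c_yf(\eta)\exp\{y\theta(\eta)-A(\theta(\eta))\}\quad\text{for almost every }\eta.\tag{15}$$
Fix $y_0\in\mathcal S$. By continuity, for each $y\in\mathcal S$,
$$(y-y_0)\theta=\log L_y-\log L_{y_0}+\text{constant}\quad\text{on }\mathbb R.\tag{16}$$

*Part 1.* Suppose $\mathcal S$ is unbounded above. For $y>y_0$, (16) gives $\theta''\ge-(\log L_{y_0})''/(y-y_0)$. Letting $y\to\infty$ shows that $\theta$ is convex. Hence $\theta(\eta)\ge c\eta$ for large $\eta$, with $c>0$.

Since $\log L_{y_0}$ is bounded below by an affine function, (15) and Fatou's lemma give, for all $\eta$,
$$\int e^{(y-y_0)\theta(\eta)}h(dy)\le c_{y_0}\frac{f(\eta)}{f_{y_0}(\eta)}\le Me^{M\eta^2}.$$
Thus $\int e^{(y-y_0)\vartheta}h(dy)\le Me^{M\vartheta^2}$ for all large $\vartheta$. By Chernoff's bound, $h$ has a sub-Gaussian upper tail.

If $\mathcal S$ is unbounded below, the same argument shows that $\theta$ is concave and that the lower tail is sub-Gaussian. As $h$ is finite on bounded sets, (5) follows.

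*Part 2.* If $\mathcal S$ is unbounded in both directions, $\theta$ is both convex and concave, hence affine.

Suppose instead that $h$ is not concentrated on a lattice. By (16), $\theta'$ is meromorphic. A zero or pole of some $L_y/L_{y_0}$ would give $\theta'$ a residue $r\ne0$. Then $(y'-y_0)r$ would be an integer for every $y'\in\mathcal S$, placing $\mathcal S$ in a lattice. So there are no zeros or poles, and by (A2), $\theta$ has degree at most two. Being monotone, it is affine.

Conversely, if $\theta$ is affine, absorb its coefficients into $\alpha$ and $\beta$, and use (6) with $\nu_y=\delta_y$. By (5), the measure in (6) is finite for small $\sigma$.

*Part 3.* Write the support as $\{y_0+dk:k\in\mathcal K\}$, where $0\in\mathcal K\subset\{0,\dots,n\}$ and $\mathcal K$ has greatest common divisor one. By (16), $e^{kd\theta}$ is a ratio of members of $\mathcal L$ for each $k\in\mathcal K$. Such ratios form a group, so $e^{d\theta}$ is one of them.

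Conversely, if $e^{d\theta}=L_1/L_0$, use (6) with the transform $L_1^kL_0^{n-k}$ for the outcome $y_0+dk$. ∎

## E Proof of Theorem 3

For $h$-almost every $y$, the law $P_y$ of $X$ given $Y=y$ is a convolution with the law of $b$. It also has density proportional to $e^{y\Psi-A(\Psi)}$ with respect to the law of $X$. Choose two such values, absorb their difference into $G$, and label them 0 and 1. Then $dP_1/dP_0\propto e^\Psi$.

**Step 1: the odds along Cameron–Martin directions.** Let $\mathcal H$ be the Cameron–Martin space of $b$. For $v\in\mathcal H$, let $\hat v=\hat v(b)$ be the associated $\mathcal N(0,\|v\|_{\mathcal H}^2)$ variable, which is linear in $v$. The law of $b-v$ has density $\exp\{-\hat v-\|v\|^2_{\mathcal H}/2\}$ with respect to that of $b$ (Bogachev, 1998, Corollary 2.4.3).

So, given $Y=y$, the law of $X-v$ has $P_y$-density $e^{-\|v\|_{\mathcal H}^2/2}E[e^{-\hat v}\mid X=x,Y=y]$. Comparing the two classes gives, for almost every $x$,
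$$e^{\Psi(x+v)-\Psi(x)}=\frac{E[e^{-\hat v}\mid X=x,Y=1]}{E[e^{-\hat v}\mid X=x,Y=0]}.\tag{17}$$

**Step 2: a uniform zero count.** Fix a compact interval $I\subset(0,1)$, an interior point $t_0$ of $I$, and $\kappa\in C_c^\infty(0,1)$ with $\kappa=1$ on $I$. By the closed graph theorem there is an integer $r$, depending on $I$, such that $\|k\|_{\mathcal H}\le M\|k\|_{C^r}$ for all smooth $k$ supported in $I$.

Take $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$ and $\int\chi=1$. For all large $n$ and $1\le i\le n$, put
$$k_{ni}(t)=n^{-2r-3}\chi\big(n^2(t-t_0)-i+1\big).$$
For each $n$ these functions have disjoint supports in $[t_0,t_0+1/n]\subset I$. Moreover,
$$\|k_{ni}\|_{\mathcal H}\le Mn^{-3},\qquad\int k_{ni}=n^{-2r-5}.$$
The norms are summable over $n$ and $i$. By the triangle inequality for the sub-Gaussian norm, $W=|\hat\kappa|+\sum_{n,i}|\hat k_{ni}|$ satisfies $Ee^{cW^2}<\infty$ for some $c>0$.

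Fix $x$ such that $E[e^{cW^2}\mid X=x,Y=y]<\infty$ for $y=0,1$, and such that (17) holds for all finite rational combinations of $\kappa$ and the $k_{ni}$. By continuity, (17) then holds for all finite real combinations.

For $v=\sum_{i=1}^n\epsilon_ik_{ni}$ with $\epsilon_i\in[0,1]$, define
$$L_y(z;v)=E[e^{-z\hat\kappa-\hat v}\mid X=x,Y=y],\qquad R=L_1/L_0,\qquad D=L_0L_1.$$
Uniformly in $n$ and $v$, we have $|L_y(z;v)|\le Me^{M|z|^2}$ and $L_y(0;v)\ge1/M$. By (A2), $D(\cdot;v)$ has at most $M_1\rho^2$ zeros in $|z|\le\rho$ for every $\rho\ge1$.

Put $\rho_n=(n/(2M_1))^{1/2}$. For large $n$, $R(\cdot;v)$ has at most $n/2$ zeros and poles in $|z|\le\rho_n$.

**Step 3: one bump moves no zero or pole.** Because the supports are disjoint, (17) gives
$$R(z;v)\,R(z;0)^{n-1}=\prod_{i=1}^nR(z;\epsilon_ik_{ni}).\tag{18}$$
This holds for real $z$, and hence as an identity of meromorphic functions.

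Let $\mathcal Z$ be the zero set of $D(\cdot;0)$. For $a\notin\mathcal Z$, the function $\epsilon\mapsto D(a;\epsilon k_{ni})$ is entire and nonzero at $\epsilon=0$. It therefore has finitely many zeros in $[0,1]$.

Call $i$ *active* if, for uncountably many $\epsilon\in[0,1]$, the function $R(\cdot;\epsilon k_{ni})$ has a zero or pole in $\{|z|\le\rho_n\}\setminus\mathcal Z$.

Suppose every $i$ is active. Choose such values $\epsilon_1,\dots,\epsilon_n$ one at a time, so that no two of the functions $D(\cdot;\epsilon_ik_{ni})$ share a zero outside $\mathcal Z$. This is possible because each choice must avoid only countably many values. There is then no cancellation between the factors of (18) outside $\mathcal Z$. So $R(\cdot;v)$ has at least $n$ zeros and poles in the disc, contradicting Step 2.

Hence some index is not active. Let $k_n$ be the corresponding bump. At each $a\in\mathcal Z$, the order of vanishing of $L_y(\cdot;\epsilon k_n)$ is the same for all but finitely many $\epsilon\in[0,1]$, since its Taylor coefficients are entire in $\epsilon$. Therefore, for all $\epsilon,\epsilon'\in[0,1]$ outside a countable set,
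$$Q(z)=R(z;\epsilon k_n)/R(z;\epsilon'k_n)$$
has no zeros or poles in $|z|\le\rho_n$.

**Step 4: $G$ is a polynomial in its first argument.** Fix $j\ge3$. By (A2) and the uniform zero count,
$$|(\log Q)^{(j)}(z)|\le M\rho_n^{2-j}\qquad(|z|\le\rho_n/2).$$
Let $\omega\in C_c^\infty(\mathbb R)$. Integrate this bound against $\omega$, integrate by parts $j$ times, and let $\epsilon\to1$ and $\epsilon'\to0$ outside the countable set. Since $\kappa=1$ on the support of $k_n$, we obtain
$$\iint\omega^{(j)}(u)\big\{G(x(t)+u+k_n(t),t)-G(x(t)+u,t)\big\}\,du\,dt=O(n^{1-j/2}).$$

Shift $u$ by $k_n(t)$ in the first term and expand $\omega^{(j)}$ to first order. By continuity of $G$ and $x$, the left side equals
$$-n^{-2r-5}\left\{\int\omega^{(j+1)}(u)\,G(x(t_0)+u,t_0)\,du+o(1)\right\}.$$
Take $j=4r+13$, so that $n^{1-j/2}=o(n^{-2r-5})$. The integral in braces must then vanish for every $\omega$. Thus $G(\cdot,t_0)$ is a polynomial of degree at most $j$, for every $t_0$ in the interior of $I$. By Lagrange interpolation its coefficients are continuous in $t_0$.

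**Step 5: the degree is at most two.** Let $d$ be the largest degree occurring in the interior of $I$, with coefficient $\gamma_d(t)$, and suppose $d\ge3$. Choose a smooth $k$ supported there with $\int\gamma_dk^d\ne0$. For every $x$, the function $z\mapsto\Psi(x+zk)$ is then a polynomial of degree $d$.

Apply (17) along $k$ as in Step 2. For almost every $x$, the exponential of this polynomial is a ratio of functions of Gaussian growth. By (A2), $d\le2$, a contradiction. Since $I$ was arbitrary and $G$ is continuous, $G$ has the stated form on $[0,1]$.

**Converse.** Let $G$ be quadratic. Take $P_0=\mathcal N(0,\epsilon C)$ and $dP_1\propto e^\Psi dP_0$. For small $\epsilon$, $P_1$ is Gaussian with covariance
$$\epsilon C^{1/2}\big(\mathrm{Id}-2\epsilon C^{1/2}\gamma_2C^{1/2}\big)^{-1}C^{1/2},$$
where $\gamma_2$ acts by multiplication. This covariance lies between $\epsilon C/2$ and $2\epsilon C$. Both laws are therefore convolutions of $\mathcal N(0,\epsilon C/2)$ with a Gaussian law on $C[0,1]$. Choosing $P(Y=1)/P(Y=0)=\int e^\Psi dP_0$ makes the log-odds equal to $\Psi(X)$. ∎
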